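# The Inertia of a Sparse, Polynomially Conditioned KKT-Matrix in Nearly Quadratic Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-derivative methods for linear equality-constrained minimization need the inertia of the KKT-matrix. It is normally read from a symmetric indefinite factorization, whose factors may be dense however sparse the matrix is. We show that the factorization can be avoided.

Let a nonsingular symmetric integer matrix have order $N$, at most $S\ge N$ nonzero elements of $b$ bits, and condition number $\kappa$. Its exact inertia can be computed in an expected number of $\tilde O(NS(b+\log\kappa)^3)$ bit operations, with $\tilde O(S(b+\log\kappa))$ bits of storage. The answer is always correct, and the sparsity pattern is arbitrary. For $S=\tilde O(N)$, $b=O(\log N)$ and $\kappa=N^{O(1)}$, the time is nearly quadratic and the storage nearly linear. Fast matrix multiplication is not used.

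If a lower bound on the smallest singular value of the constraint matrix is known, the method also approximates any prescribed eigenvalue of the reduced Hessian, a modified Newton direction and a feasible direction of nearly least curvature. The cost is similar, and is polylogarithmic in that bound and in the accuracy.

**Keywords:** Linear equality-constrained minimization, inertia, negative curvature, sparse matrices, bit complexity, $p$-adic lifting.

## 1. Introduction

This paper concerns the linear algebra needed at one iterate of a second-derivative method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad Ax=Ax_0, \tag{1.1}$$

where $x_0$ is given and $A$ is a sparse $m\times n$ matrix of rank $m<n$. Let $g$ and $H$ be the gradient and the sparse Hessian of $f$ at the iterate. Let the columns of $Z$ be an orthonormal basis for the null space of $A$. The kind of step to take depends on the signs of the eigenvalues of the *reduced Hessian* $Z^THZ$. If all are positive, the Newton direction is appropriate. If one is negative, a descent direction and a direction of negative curvature are wanted; see Moré and Sorensen [MS79].

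Since $Z^THZ$ is generally dense, Forsgren and Murray [FM90] work with the *KKT-matrix*

$$K=\begin{pmatrix}H&A^T\\ A&0\end{pmatrix},\qquad\text{of order } N=n+m. \tag{1.2}$$

They show how to obtain the inertia and both directions from one factorization of $K$ with restricted pivoting. Their aim is to let the sparsity of $K$ govern the cost, and a factorization achieves this only if the graph of $K$ is favorable. Fürer, Hoppen and Trevisan [FHT21] compute the inertia in $O(Nt^2)$ field operations from a tree decomposition of width $t$ with $O(N)$ nodes. Druinsky, Carlebach and Toledo [DCT18] bound the fill by that of a sparse QR-factorization. For general sparse patterns, however, every elimination order may produce quadratic fill; see Lipton, Rose and Tarjan [LRT79].

We ask whether the inertia can be found at essentially the cost of $N$ products with $K$ on short numbers, whatever the pattern. Let $S\ge N$ bound the number of nonzeros of $K$, and let $\kappa$ be its condition number. The known approaches fall short in different ways.

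- The Lanczos process has the desired operation count in exact arithmetic, but its finite termination does not survive rounding; see Musco, Musco and Sidford [MMS18].
- Polynomial filters and stochastic trace estimates [DPS16, MNS\*18] have costs polynomial in $\kappa$ or in the reciprocal of the relative accuracy. An exact count may need relative accuracy $1/N$.
- Dense methods have polylogarithmic dependence on $\kappa$, but cost about $N^\omega$, where $\omega$ is the exponent of matrix multiplication [BGKS23]. A recent preprint gives $\omega\le 9/4$ [Ope26].
- The block Krylov solvers of Peng and Vempala [PV21] and Nie [Nie22] improve on $N^\omega$ for sparse equations, but their exponents exceed two whenever $\omega$ does.

Our main result, Theorem 6.2, answers the question for polynomially conditioned matrices. If $K$ is nonsingular with $b$-bit integer elements, its exact inertia is computed in $\tilde O(NS(b+\log\kappa)^3)$ expected bit operations and $\tilde O(S(b+\log\kappa))$ bits of storage. No bound on $\kappa$ need be supplied, and randomness affects only the running time. We know of no earlier bound with exponent two for the inertia of sparse, polynomially conditioned matrices.

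The method also gives the logarithm of the absolute determinant, any prescribed eigenvalue, and any $S$ prescribed elements of the inverse. Each costs $NS$ times a polynomial in the word length, the number of bits wanted and $\log(N\kappa)$. The elements of the inverse require nearly quadratic storage.

The construction has four steps.

1. A positive-definite matrix formed from $K$ is scaled and slightly perturbed to an integer matrix congruent to the identity modulo an integer $p$. The lifting method of Dixon [Dix82] then needs only matrix-vector products (Section 3).
2. The perturbation includes a random Hankel-plus-diagonal term. We prove that, with probability at least one half, a single computed denominator is then the whole determinant (Section 4).
3. A denominator that is not the determinant is too small by a factor of at least two. Extrapolation along a path of matrices detects every such failure (Section 5).
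4. Quadrature along the same path gives the sum of the singular values, and two such sums give an eigenvalue count (Section 6).

Sections 7 and 8 treat linear equations and search directions.

We claim no novelty for the first step or for the nearly quadratic linear solver that it yields. Our unverified recollection is that this device appears in a recent preprint by J. A. Kelner; everything we need from it is proved below. Given a fast solver, an extreme eigenvector can be found with high probability by shift-and-invert iteration [GHJ\*16]. Reading a determinant from a denominator goes back to Pan [Pan88] and Abbott, Bronstein and Mulders [ABM99]. Our separate treatment of small and large primes follows the analysis of dense random matrices by Eberly, Giesbrecht and Villard [EGV00]. The formula for elements of the inverse is the rank-one case of the outer product adjoint formula of Storjohann [Sto15]. The contribution here is steps 2–4 and their consequences.

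## 2. Basics

### 2.1. Terminology

Norms are Euclidean, and $\log$ is the natural logarithm. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\lambda_2(M)\le\cdots$. Its inertia $In(M)$ lists the numbers of positive, negative and zero eigenvalues. The sum of the singular values of a matrix $M$ is denoted by $\|M\|_*$.

A matrix $M$ of order $N$ is called *$\beta$-bounded* if $\beta$ is an integer,

$$\beta\ge\log_2N+4,\qquad \|M\|\le 2^\beta,\qquad\text{and } 2^\beta M \text{ is an integer matrix.}$$

This property persists when $\beta$ is increased. The number $S\ge N$ is always an upper bound on the number of nonzeros of the input matrix.

Time is counted in bit operations with random access to memory. The notation $\tilde O$ omits factors polylogarithmic in $N$ and in the word length. A *Las Vegas* algorithm always returns an output with the stated properties. Its time bound is an expectation, and its storage bound holds on every run.

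Multiplication, division, modular inversion, radix conversion, and evaluation of $\exp$ and $\log$ take $\tilde O(k)$ operations on $k$-bit numbers; see Brent and Zimmermann [BZ10].

### 2.2. Three known results

The first result relates the KKT-matrix to the reduced Hessian.

**Lemma 2.1.** *If $A$ has rank $m$, then $In(K)=In(Z^THZ)+(m,m,0)$.*

**Proof.** See Gould [Gou85]. ∎

The second recovers a fraction from its residue.

**Lemma 2.2.** *Let $x$, $y$, $U$ and $P$ be integers with $|x|\le U$, $0<y\le U$, $P>2U^2$ and $\gcd(y,P)=1$. Given $U$, $P$ and $xy^{-1}\bmod P$, the fraction $x/y$ can be computed in lowest terms in $\tilde O(\log P)$ operations.*

**Proof.** See Wang and Pan [WP03]. ∎

The third bounds the error of the trapezoidal rule.

**Lemma 2.3.** *Let $F$ be analytic in the strip $|\mathrm{Im}\,z|<\alpha$, and let it tend to zero uniformly there as $|z|\to\infty$. Suppose that $\int_{\mathbb R}|F(x+iy)|\,dx\le C$ for $|y|<\alpha$. Then, for every $h>0$,*

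$$\Big|h\sum_{j\in\mathbb Z}F(jh)-\int_{\mathbb R}F(x)\,dx\Big|\le \frac{2C}{e^{2\pi\alpha/h}-1}.$$

**Proof.** See Trefethen and Weideman [TW14, Theorem 5.1]. ∎

## 3. An Integer Perturbation

In Sections 3–5, $M$ is a fixed $\beta$-bounded matrix, not necessarily symmetric or nonsingular. Our object is to evaluate

$$\psi(\tau)=\log\det\big(I+e^{2\tau}M^TM\big) \tag{3.1}$$

for $|\tau|\le4\beta$.

### 3.1. Definition of the perturbed matrix

Let $p_0$ be the product of the primes up to $43$, so that $p_0<2^{54}$. Put

$$k=16\beta+100,\qquad w=2^{3k},\qquad p=2^kp_0 .$$

For $|\tau|\le 4\beta$, let $X=e^\tau M$. Since $2^{5.7}<e^4<2^{5.8}$, we have $\|X\|\le2^{7\beta}$. Choose an integer multiple $a$ of $2^\beta$ with $|a-we^\tau|\le2^\beta$, and let $Y=aM$. Then $Y$ is an integer matrix, and

$$\|Y/w-X\|\le 2^{-2k},\qquad \|Y\|\le2^{4k}. \tag{3.2}$$

Let $T=(t_{i+j})$ be a Hankel matrix and $D$ a diagonal matrix, both of order $N$, and let $u$ and $v$ be $N$-vectors. Their $5N-1$ parameters are drawn independently and uniformly from $\{0,\dots,2^k-1\}$. Define the symmetric integer matrix

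$$B=I+p\,\big(w^2I+Y^TY+T+D\big). \tag{3.3}$$

This matrix is never formed. Its product with a vector of $O(k)$-bit integers needs one product with $M$, one with $M^T$ and one convolution, at a cost of $\tilde O(Sk)$.

Modulo $p$, the matrix $B$ is the identity. The next lemma shows that, as a real matrix, it is nearly a multiple of $I+X^TX$.

**Lemma 3.1.** *For every choice of $T$ and $D$, the matrix $B$ is positive definite, with $\|B\|\le2^{8k}$ and $\|B^{-1}\|\le2^{-7k}$. Moreover,*

$$|\log\det B-N\log(pw^2)-\psi(\tau)|\le 2N2^{-k}, \tag{3.4}$$

$$\|pw^2B^{-1}-(I+X^TX)^{-1}\|\le 2\cdot2^{-k}. \tag{3.5}$$

**Proof.** Write $B/(pw^2)=I+X^TX+\Delta$. By (3.2),

$$\|\Delta\|\le 2^{-2k}(2\cdot2^{7\beta}+1)+(N+2)2^k/w^2\le2^{-k}.$$

Hence the eigenvalues of $B/(pw^2)$ lie in $[\tfrac12,\,2+2^{14\beta}]$. Since $2^{7k+1}\le pw^2\le 2^{7k+54}$, the norm bounds follow. Each eigenvalue of $I+X^TX$ is at least one, and moves by at most $2^{-k}$ when $\Delta$ is added. This gives (3.4). The difference in (3.5) equals $-pw^2B^{-1}\Delta(I+X^TX)^{-1}$, whose norm is at most $2\|\Delta\|$. ∎

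### 3.2. Lifting

Because $B\equiv I \pmod p$, a bilinear form in $B^{-1}$ can be computed exactly from products with short vectors.

**Lemma 3.2.** *The rational number $v^TB^{-1}u$ can be computed in lowest terms in $\tilde O(NSk)$ operations and $\tilde O(Sk)$ storage.*

**Proof.** Let $r_0=u$ and $J=17N$. For $j=0,\dots,J-1$, compute

$$x_j=r_j\bmod p,\qquad r_{j+1}=(r_j-Bx_j)/p, \tag{3.6}$$

where the elements of $x_j$ lie in $[0,p)$. The division is exact, since $Bx_j\equiv x_j\equiv r_j \pmod p$. Also $\|r_{j+1}\|\le\|r_j\|/2+\sqrt N\|B\|$, so all these vectors have $O(k)$-bit elements. Only the current vectors and the scalars $v^Tx_j$ are stored.

By induction, $B\sum_{j<J}p^jx_j=u-p^Jr_J$. Multiplication by the adjugate of $B$ gives

$$\det B\cdot\sum_{j<J}p^jx_j\equiv \mathrm{adj}(B)\,u\pmod{p^J}. \tag{3.7}$$

We have $\det B\equiv1\pmod p$. Both $\det B$ and $|v^T\mathrm{adj}(B)u|$ are at most $U=2^{8kN}$, since $\|\mathrm{adj}(B)\|\le\|B\|^{N-1}$. Finally, $p^J>2U^2$. Form $\sum_jp^jv^Tx_j$ by binary splitting and apply Lemma 2.2. These last steps cost $\tilde O(Nk)$. ∎

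## 4. The Denominator and the Determinant

Let $\chi$ be the positive denominator of $v^TB^{-1}u$ in lowest terms. It always divides $\det B$. Without a random perturbation it may be a very small divisor, as a multiple of the identity shows. The following theorem shows that the perturbation in (3.3) removes this obstacle for every $M$. The Hankel term deals with small primes, and the diagonal term with large ones.

**Theorem 4.1.** *With probability at least $\frac12$, it holds that $\chi=\det B$.*

**Proof.** Call a prime $q$ *bad* if it divides both $\det B$ and $v^T\mathrm{adj}(B)u$. Then $\chi=\det B$ if and only if no prime is bad. A divisor of $p$ is never bad. We therefore consider only primes $q\nmid p$, all of which are at least $47$.

Put $L=2^k$ and $Q=L/(2N)$. Each random parameter takes a prescribed residue modulo $q$ with probability at most $\epsilon_q=1/q+1/L$.

Suppose that $B$ is fixed and has nullity one modulo $q$, so that $\mathrm{adj}(B)\not\equiv0$. Then $\mathrm{adj}(B)u\equiv0$ with probability at most $\epsilon_q$. If this does not occur, then $v^T\mathrm{adj}(B)u\equiv0$ with probability at most $\epsilon_q$. Thus

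$$\Pr(q\text{ is bad}\mid B)\le2\epsilon_q\quad\text{if $B$ has nullity one modulo } q. \tag{4.1}$$

*Primes $q\le Q$.* Here $\epsilon_q\le(1+\frac1{2N})/q$. Hence every Hankel matrix over $\mathbb F_q$ occurs as $T\bmod q$ with probability at most $e\,q^{-(2N-1)}$.

Fix $D$ and a nonzero $x\in\mathbb F_q^N$, and let $j$ be the last index with $x_j\neq0$. Then $(Tx)_i$ is $t_{i+j}x_j$ plus terms in parameters of lower index. The linear map $T\mapsto Tx$ is therefore onto $\mathbb F_q^N$. Since $p$ is invertible modulo $q$, exactly $q^{N-1}$ Hankel matrices over $\mathbb F_q$ give $Bx\equiv0$. Hence $\Pr(Bx\equiv 0)\le e\,q^{-N}$.

The expected number of nonzero null vectors of $B$ modulo $q$ is thus at most $e$. By Markov's inequality,

$$\Pr(\text{nullity}\ge1)\le\frac e{q-1},\qquad \Pr(\text{nullity}\ge2)\le\frac e{q^2-1}.$$

Using (4.1) and $2\epsilon_q\le3/q$, we obtain

$$\Pr(q\text{ is bad})\le\frac e{q^2-1}+\frac{3e}{q(q-1)}\le\frac{4e}{q(q-1)}.$$

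The sum of these bounds over all integers $q\ge47$ is $4e/46<\frac14$.

*Primes $q>Q$.* Here $\epsilon_q\le2/Q$. Let $B_j$ be the leading principal submatrix of $B$ of order $j$. By Lemma 3.1, $\det B_j$ is a positive integer with at most $\Lambda=8kN$ prime divisors. Fix $T$, and reveal $D_{11},D_{22},\dots$ in this order.

The nullity of $B_j$ modulo $q$ exceeds that of $B_{j-1}$ by at most one. Hence, if $B$ has nullity at least two modulo $q$, there is a $j\ge2$ such that

$$\mathrm{rank}\,B_{j-1}=\mathrm{rank}\,B_j=j-2\quad\text{over }\mathbb F_q. \tag{4.2}$$

Such a prime divides $\det B_{j-1}$. It is therefore one of at most $\Lambda$ primes that are determined before $D_{jj}$ is revealed.

For each of these primes for which $B_{j-1}$ has rank $j-2$, choose a submatrix of $B_{j-1}$ of order $j-2$ that is nonsingular modulo $q$. (For $j=2$ it is empty, with determinant one.) Border it with row and column $j$. The resulting determinant is an affine function of $D_{jj}$ with nonzero slope modulo $q$, and (4.2) requires it to vanish. Consequently, (4.2) holds for some $j$ and some $q>Q$ with probability at most $2(N-1)\Lambda/Q$.

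Given $B$, there are at most $\Lambda$ primes modulo which its nullity is one. By (4.1), those exceeding $Q$ include a bad prime with probability at most $4\Lambda/Q$. The total for large primes is at most

$$(2N+2)\Lambda/Q\le 64kN^3/2^k<\tfrac14 .$$

Adding the two cases completes the proof. ∎

A *trial at $\tau$* consists of drawing fresh $T$, $D$, $u$ and $v$, computing $\chi$, and returning a number $\ell$ within $2^{-k}$ of $\log\chi-N\log(pw^2)$. The trial is *successful* if $\chi=\det B$. Otherwise $\chi\le\frac12\det B$. With $\eta=2^{-8\beta}$, inequality (3.4) gives

$$|\ell-\psi(\tau)|\le\eta\qquad\text{if the trial is successful,} \tag{4.3a}$$

$$\ell\le\psi(\tau)-\log2+\eta\qquad\text{otherwise.} \tag{4.3b}$$

## 5. A Continuation Method

By (4.3), a rough estimate of $\psi(\tau)$ suffices to tell whether a trial was successful. We obtain one by extrapolating values already accepted. Let

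$$r=\lceil\log_2N\rceil+4,\qquad h=\frac1{4\beta},\qquad \tau_j=jh .$$

Note that $r\le\beta$. If $\sigma_i$ runs through the nonzero singular values of $M$, then

$$\psi(\tau)=\sum_i\varphi(\tau+\log\sigma_i),\qquad\text{where}\quad\varphi(z)=\log(1+e^{2z}). \tag{5.1}$$

The following lemma bounds the error of the extrapolation.

**Lemma 5.1.** *For every integer $j$,*

$$\Big|\psi(\tau_j)-\sum_{i=1}^r(-1)^{i+1}\binom ri\psi(\tau_{j-i})\Big|\le\frac1{16}.$$

**Proof.** In the strip $|\mathrm{Im}\,z|\le\pi/4$, the numbers $e^{\pm2z}$ have nonnegative real part. Hence $\varphi$ is analytic there, and $|\varphi'(z)|=2/|1+e^{-2z}|\le2$. Cauchy's estimate on circles of radius $\frac12$ gives $|\varphi^{(r)}|\le 2^r(r-1)!\le(2r)^r$ on the real line.

The quantity to be bounded is an $r$-th difference of $\psi$ with step $h$. Its magnitude is at most

$$h^r\sup|\psi^{(r)}|\le N(2rh)^r\le N2^{-r}\le\tfrac1{16}.\qquad∎$$

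**Algorithm 5.1.** *Evaluation of $\psi$ on a grid.*

> Regard $\tilde\psi_j$ as zero for $j<-16\beta^2$;
> **for** $j=-16\beta^2,\dots,16\beta^2$ **do**
> &emsp; $\pi_j\leftarrow\sum_{i=1}^r(-1)^{i+1}\binom ri\tilde\psi_{j-i}$;
> &emsp; **repeat** $\ell\leftarrow$ result of a new trial at $\tau_j$ **until** $\ell\ge\pi_j-\frac13$;
> &emsp; $\tilde\psi_j\leftarrow\ell$;
> **end for**

The acceptance test never errs, as the next theorem shows.

**Theorem 5.1.** *Algorithm 5.1 accepts a trial if and only if it is successful. Hence $|\tilde\psi_j-\psi(\tau_j)|\le\eta$ for all $j\le16\beta^2$. The values are produced in sequence in expected time $\tilde O(NS\beta^3)$ and storage $\tilde O(S\beta)$.*

**Proof.** For $j<-16\beta^2$ we have $0\le\psi(\tau_j)\le N2^{2\beta}e^{-8\beta}\le\eta$, so the error bound holds initially.

Suppose that it holds for all indices less than $j$. Lemma 5.1 gives

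$$|\pi_j-\psi(\tau_j)|\le\tfrac1{16}+2^r\eta\le\tfrac18.$$

A successful trial has $\ell\ge\pi_j-\frac18-\eta>\pi_j-\frac13$. Any other trial has $\ell\le\pi_j+\frac18+\eta-\log2<\pi_j-\frac13$. Exactly the successful trials are therefore accepted, and (4.3a) completes the induction.

By Theorem 4.1, each of the $32\beta^2+1$ grid points needs at most two trials in expectation. Lemma 3.2 bounds the cost of a trial. Only the latest $r$ values need be kept. ∎

If $\|M^{-1}\|\le2^\beta$, the last value also gives the determinant. Indeed,

$$\tfrac12\psi(4\beta)-4\beta N=\tfrac12\sum_i\log(\sigma_i^2+e^{-8\beta}),$$

and the right-hand side is within $\eta$ of $\log|\det M|$.

## 6. Computing the Inertia

The function $\psi$ depends only on singular values, so it carries no signs. We first integrate it to obtain $\|M\|_*$, and then recover the signs by shifting.

**Theorem 6.1.** *For any $\beta$-bounded $M$, a Las Vegas algorithm computes $\|M\|_*$ to within $2^{-\beta}$ in time $\tilde O(NS\beta^3)$ and storage $\tilde O(S\beta)$.*

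**Proof.** Let $F(z)=e^{-z}\varphi(z)$. The substitution $y=e^{-x}$ gives

$$\int_{\mathbb R}F(x)\,dx=\int_0^\infty\log(1+y^{-2})\,dy=\pi .$$

Let $z=x+iy$ with $|y|<\pi/4$. Then $|\varphi(z)|\le e^{2x}$ for $x\le0$, and $|\varphi(z)|\le2x+3$ for $x\ge0$. Thus Lemma 2.3 applies to every real translate of $F$, with $\alpha=\pi/4$ and $C=6$. By (5.1), $e^{-\tau}\psi(\tau)=\sum_i\sigma_iF(\tau+\log\sigma_i)$, and so

$$\Big|h\sum_{j\in\mathbb Z}e^{-\tau_j}\psi(\tau_j)-\pi\|M\|_*\Big|\le\frac{12N2^\beta}{e^{2\pi^2\beta}-1}\le2^{-2\beta}.$$

Since $\psi(\tau)\le N2^{2\beta}e^{2\tau}$, the terms with $\tau_j<-4\beta$ contribute at most $N2^{2\beta}e^{-4\beta}\le2^{-2\beta}$. Since $\psi(\tau)\le3N\tau$ for $\tau\ge4\beta$, those with $\tau_j>4\beta$ contribute at most $3N(4\beta+1)e^{-4\beta}\le2^{-2\beta}$. In the remaining terms, replacing $\psi(\tau_j)$ by $\tilde\psi_j$ causes an error of at most $2\eta e^{4\beta}\le2\cdot2^{-2\beta}$.

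Therefore

$$\frac h\pi\sum_{|j|\le16\beta^2}e^{-\tau_j}\tilde\psi_j$$

is within $2\cdot2^{-2\beta}$ of $\|M\|_*$. Accumulating this sum with $O(\beta)$ bits while Algorithm 5.1 runs gives the result. ∎

The following lemma converts two such sums into an eigenvalue count.

**Lemma 6.1.** *Let $M$ be symmetric and $\beta$-bounded, and put $\epsilon=2^{-\beta}$. Let $\mu$ be an integer multiple of $\epsilon$ with $|\mu|\le2^\beta$. Within the bounds of Theorem 6.1, a Las Vegas algorithm computes an integer $\nu(\mu)$ such that*

$$\#\{i:\lambda_i(M)\le\mu-\epsilon\}\ \le\ \nu(\mu)\ \le\ \#\{i:\lambda_i(M)<\mu+\epsilon\}. \tag{6.1}$$

**Proof.** Consider the number

$$\frac N2-\frac{\|M-(\mu-\epsilon)I\|_*-\|M-(\mu+\epsilon)I\|_*}{4\epsilon}. \tag{6.2}$$

An eigenvalue $\lambda$ contributes $\frac12-(|\lambda-\mu+\epsilon|-|\lambda-\mu-\epsilon|)/(4\epsilon)$ to it. This contribution is one if $\lambda\le\mu-\epsilon$, zero if $\lambda\ge\mu+\epsilon$, and between zero and one otherwise. Hence (6.2) lies between the two bounds in (6.1).

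The shifted matrices are $(\beta+2)$-bounded and have at most $2S$ nonzeros. Theorem 6.1 therefore gives (6.2) to within $\frac18$. Let $\nu(\mu)$ be an integer nearest to the computed value. Since the bounds in (6.1) are integers, $\nu(\mu)$ satisfies them. ∎

We can now prove the main result.

**Theorem 6.2.** *Let $M$ be a nonsingular symmetric integer matrix of order $N$ with condition number $\kappa$. Let it have at most $S\ge N$ nonzeros, each of magnitude less than $2^b$. A Las Vegas algorithm that is given only $M$ computes $In(M)$ in time*

$$\tilde O\big(NS(b+\log\kappa)^3\big)$$

*and storage $\tilde O(S(b+\log\kappa))$. If $M$ is the KKT-matrix (1.2), this also gives $In(Z^THZ)$.*

**Proof.** Start with $\beta=b+\lceil\log_2N\rceil+4$. Compute $\nu(-\epsilon)$ and $\nu(\epsilon)$ for $\epsilon=2^{-\beta}$. Stop if they agree, and otherwise double $\beta$ and repeat. By (6.1),

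$$\nu(-\epsilon)\le\#\{i:\lambda_i(M)<0\}\le\#\{i:\lambda_i(M)\le0\}\le\nu(\epsilon).$$

Agreement therefore proves that $M$ is nonsingular and that the common value is its number of negative eigenvalues.

The other two inequalities from (6.1) force agreement as soon as $2\epsilon<1/\|M^{-1}\|$. Since $\|M\|\ge1$, we have $\|M^{-1}\|\le\kappa$. The last value of $\beta$ is thus $O(b+\log N+\log\kappa)$, and it dominates the cost. The final statement follows from Lemma 2.1. ∎

Individual eigenvalues can be located with no assumption on conditioning or on gaps.

**Theorem 6.3.** *Let $M$ be symmetric and $\beta$-bounded, and let an index $i$ be given. A Las Vegas algorithm computes a multiple of $2^{-\beta-1}$ within $2^{-\beta}$ of $\lambda_i(M)$, in time $\tilde O(NS\beta^4)$ and storage $\tilde O(S\beta)$.*

**Proof.** Use Lemma 6.1 with $\beta+1$ in place of $\beta$, so that $\epsilon=2^{-\beta-1}$. If $\nu(\mu)\ge i$, then $\lambda_i(M)<\mu+\epsilon$. Otherwise $\lambda_i(M)>\mu-\epsilon$. Bisection of $[-2^\beta,2^\beta]$ therefore maintains an interval within distance $\epsilon$ of $\lambda_i(M)$. After $O(\beta)$ steps its length is $2\epsilon$, and we return its midpoint. ∎

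## 7. Equations and Elements of the Inverse

In this section, $M$ is $\beta$-bounded and $\|M^{-1}\|\le2^\beta$. The quantities $X$, $Y$, $B$, $u$, $v$ and $\chi=\det B$ belong to the trial accepted by Algorithm 5.1 at $\tau=4\beta$. They define an approximate inverse of $M$.

**Lemma 7.1.** *The matrix $V=e^{4\beta}pw\,B^{-1}Y^T$ satisfies $\|V-M^{-1}\|\le2^{-2\beta}$.*

**Proof.** Let $V_0=e^{4\beta}(I+X^TX)^{-1}X^T$. Since $V=e^{4\beta}(pw^2B^{-1})(Y/w)^T$, inequalities (3.2) and (3.5) give

$$\|V-V_0\|\le e^{4\beta}\big(2\cdot2^{-k}\|X\|+2\cdot2^{-2k}\big)\le2^{-3\beta}.$$

Also $e^{4\beta}X^T=X^TXM^{-1}$, so that $V_0-M^{-1}=-(I+X^TX)^{-1}M^{-1}$. The norm of this matrix is at most $2^{3\beta}e^{-8\beta}\le2^{-8\beta}$. ∎

Knowledge of $\det B$ lets us apply $V$ in little storage, and also read off its elements one at a time.

**Theorem 7.1.** *Let $M$ be $\beta$-bounded with $\|M^{-1}\|\le2^\beta$, and suppose that Algorithm 5.1 has been run.*

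*(a) For an integer vector $c$ with $\|c\|\le2^\beta$, the vector $M^{-1}c$ can be computed to within $2^{-\beta}\|c\|$ in time $\tilde O(NS\beta)$ and storage $\tilde O(S\beta)$.*

*(b) After preprocessing in time $\tilde O(NS\beta)$ and storage $\tilde O(N^2\beta)$, any element of $M^{-1}$ can be computed to within $2^{-\beta}$ in time $\tilde O(N\beta)$.*

**Proof.** (a) We may assume $c\ne0$, so that $\|c\|\ge1$. Let $\bar c=Y^Tc$. The vector $y=\chi B^{-1}\bar c$ is integral, and $\|y\|\le\chi/4$ by (3.2) and Lemma 3.1. Write $\chi=\sum_{j<J}\chi_jp^j$ in radix $p$, where now $J=O(N)$ is defined by $p^{J-1}\le\chi<p^J$. Starting from $r_0=0$, compute

$$x_j=(r_j+\chi_j\bar c)\bmod p,\qquad r_{j+1}=(r_j+\chi_j\bar c-Bx_j)/p .$$

As in Lemma 3.2, all vectors have $O(k)$-bit elements, and $B\sum_{j<J}p^jx_j=\chi\bar c-p^Jr_J$. Hence $\sum_{j<J}p^jx_j\equiv y\pmod{p^J}$.

Keep only the vectors $x_j$ with $j\ge J-7$. They determine each element of $y/p^J$ modulo one to within $p^{-7}$. These elements lie in $[-\frac14,\frac14]$, so they are themselves determined to that accuracy. Finally,

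$$Vc=e^{4\beta}pw\,(p^J/\chi)\,(y/p^J),$$

and the scalar factor is at most $p^6$. We thus obtain each element of $Vc$ to within $2/p$, and Lemma 7.1 gives (a).

(b) Let $C=\mathrm{adj}(B)$, which is symmetric. Run (3.6) for $u$ and for $v$, keeping all the vectors $x_j$. By (3.7) and the bounds following it, they determine $Cu$ and $Cv$ exactly. Form $YCv$ and $\gamma=v^TCu$. The trial was successful, so $\gamma$ has an inverse modulo $\chi$, which we also compute. Apart from the lifting, this takes $O(S)$ operations on integers of $O(Nk)$ bits.

By Jacobi's theorem on minors of the adjugate, every $2\times2$ minor of $C$ is divisible by $\det B$. By the Cauchy–Binet formula, so is the determinant of the $2\times2$ matrix $(e_i\ \ v)^TC\,(Y^Te_j\ \ u)$, where $e_i$ is the $i$-th unit vector. That is,

$$\gamma\,(CY^T)_{ij}\equiv(Cu)_i\,(YCv)_j\pmod\chi .$$

Moreover, $|(CY^T)_{ij}|\le\chi\|B^{-1}\|\|Y\|<\chi/2$. Two multiplications modulo $\chi$ therefore give $(CY^T)_{ij}$ exactly. Scaling by $e^{4\beta}pw/\chi$ gives $V_{ij}$, and Lemma 7.1 gives (b). ∎

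Part (b) bears on the artificial constraints of [FM90, Section 7]. For nonsingular $K$, fixing variable $i$ removes a negative eigenvalue from the reduced Hessian, and leaves that matrix nonsingular, exactly when $(K^{-1})_{ii}<0$. All $n$ of these numbers can now be approximated at a total cost of the same order as one solve.

## 8. Search Directions

We return to problem (1.1). Let $b\ge\log_2N+4$ be an integer, and put $\delta=2^{-b}$. We assume that the data have been scaled, and $b$ chosen, so that

$$\|H\|,\ \|A\|,\ \|g\|\le1,\qquad 2^bH,\ 2^bA,\ 2^bg\ \text{are integral},\qquad \sigma_{\min}(A)\ge\delta. \tag{8.1}$$

Higher accuracy is obtained by increasing $b$. The reduced Hessian may be singular. Write $\lambda_i=\lambda_i(Z^THZ)$, and define

$$\bar K=\begin{pmatrix}H&\delta^{-4}A^T\\ \delta^{-4}A&0\end{pmatrix},\qquad K(\mu)=\begin{pmatrix}H+\mu I&A^T\\ A&0\end{pmatrix},$$

$$R(\mu)=Z(Z^THZ+\mu I)^{-1}Z^T .$$

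The following lemma lets us work with the first two matrices, which are sparse, without forming $Z$.

**Lemma 8.1.** *Assume (8.1).*

*(a) For $1\le i\le n-m$, it holds that $|\lambda_{m+i}(\bar K)-\lambda_i|\le\delta^2/2$.*

*(b) If $|\mu|\le2$ and $\lambda_1+\mu\ge\delta^2$, then $\|K(\mu)^{-1}\|\le\delta^{-6}$, and the leading $n\times n$ block of $K(\mu)^{-1}$ is $R(\mu)$.*

**Proof.** (a) Complete the columns of $(Z^T\ \ 0)^T$ to an orthonormal basis. In this basis, $\bar K$ has the form

$$\begin{pmatrix}Z^THZ&E^T\\ E&G\end{pmatrix},\qquad\|E\|\le1 .$$

Here $G$ is within distance one of a symmetric matrix with eigenvalues $\pm\delta^{-4}\sigma_j(A)$. For $|\mu|\le2$, the matrix $G-\mu I$ therefore has inertia $(m,m,0)$, and

$$\|E^T(G-\mu I)^{-1}E\|\le\frac1{\delta^{-3}-3}<\frac{\delta^2}2 .$$

The number of eigenvalues of $\bar K$ below $\mu$ is $m$ plus the number of negative eigenvalues of the Schur complement $Z^THZ-\mu I-E^T(G-\mu I)^{-1}E$. This total is at least $m+i$ for $\mu=\lambda_i+\delta^2/2$, and less than $m+i$ for $\mu=\lambda_i-\delta^2/2$.

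(b) Consider the equations $(H+\mu I)x+A^Ty=c_1$ and $Ax=c_2$, with $\|c_1\|,\|c_2\|\le1$. If $A^+$ denotes the pseudoinverse, then

$$x=A^+c_2+R(\mu)\big(c_1-(H+\mu I)A^+c_2\big).$$

This identifies the leading block. It also gives $\|x\|\le5\delta^{-3}$, and hence $\|y\|\le\delta^{-1}(1+3\|x\|)\le16\delta^{-4}$. The norm bound follows, since $\delta\le\frac1{16}$. ∎

The next theorem supplies the quantities needed at one iterate of a modified Newton method.

**Theorem 8.1.** *Assume (8.1), and let $K$ have at most $S\ge N$ nonzeros. In time $\tilde O(NSb^4)$ and storage $\tilde O(Sb)$, a Las Vegas algorithm computes the following.*

*(a) A number $\tilde\lambda_i$ with $|\tilde\lambda_i-\lambda_i|\le\delta^2$, for any one prescribed $i$.*

*(b) A vector within $\delta^3$ of a unit vector $d$ such that $Ad=0$ and $d^THd\le\lambda_1+\delta$.*

*(c) A shift $\mu$, and a vector within $\delta^3$ of $s=-R(\mu)g$. The shift satisfies $0\le\mu\le\max\{0,2\delta-\lambda_1\}$, and it is zero if $\lambda_1\ge\delta$. Moreover,*

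$$As=0,\qquad -g^Ts\ge\tfrac13\|Z^Tg\|^2,\qquad\|s\|\le 2\delta^{-1}\|Z^Tg\|.$$

**Proof.** (a) The matrix $\bar K$ is $5b$-bounded. Apply Theorem 6.3 with index $m+i$, and use Lemma 8.1(a).

The shifts used below are multiples of $2^{-6b}$ and satisfy the hypotheses of Lemma 8.1(b). Theorem 7.1(a), with $\beta=6b$, then gives $R(\mu)c$ to within $\delta^6\|c\|$ for each right-hand side $c$ that occurs.

(b) Take $\mu=2\delta^2-\tilde\lambda_1$, so that $\delta^2\le\lambda_1+\mu\le3\delta^2$. Draw $c$ uniformly from $\{-1,1\}^n$, and compute an approximation $\tilde y$ of $y=R(\mu)c$. Repeat until $\|\tilde y\|\ge1/(4\delta^2\sqrt n)$.

Let $z$ be a unit eigenvector for the largest eigenvalue of $R(\mu)$. Some element of $z$ has magnitude at least $1/\sqrt n$. Conditioning on the other elements of $c$ shows that $|z^Tc|\ge1/\sqrt n$ with probability at least $\frac12$. In that event $\|y\|\ge1/(3\delta^2\sqrt n)$, and the test is passed. The expected number of repetitions is thus at most two.

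Whenever the test is passed, $\|y\|\ge1/(5\delta^2\sqrt n)\ge1$. Let $d=y/\|y\|$, so that $Ad=0$. Since $y^T(H+\mu I)y=y^Tc\le\sqrt n\|y\|$, we have

$$d^THd\le-\mu+5n\delta^2\le\lambda_1+\delta .$$

Normalizing $\tilde y$ with $O(b)$ bits gives $d$ to within $\delta^3$.

(c) Take $\mu=0$ if $\tilde\lambda_1\ge\delta-\delta^2$, and $\mu=\delta-\tilde\lambda_1$ otherwise. The claims about $\mu$ follow from (a). In both cases, the eigenvalues of $Z^THZ+\mu I$ lie in $[\delta/2,\,3]$, which gives the inequalities for $s$. The approximation of $s$ comes from one solve with $c=2^bg$. ∎

Thus $d$ is a feasible direction of negative curvature whenever $\lambda_1<-\delta$, and $s$ is the unmodified Newton direction whenever $\lambda_1\ge\delta$.

## 9. Discussion

For a polynomially conditioned KKT-matrix with short elements, the inertia costs $\tilde O(N)$ products with vectors of $O(\log N)$-bit numbers. There are no pivots and no fill, so the conflict between inertia control and sparsity described in [FM90] does not arise. The bound improves on dense methods whenever $S$ is polynomially smaller than $N^{\omega-1}$. The results of Section 6 apply to any sparse symmetric matrix.

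The results have several limitations.

- The cost of the exact inertia grows with $\log\kappa$, which for an integer matrix can be of order $Nb$. For singular or extremely ill-conditioned matrices, a nearly quadratic bound is obtained only for the approximate count (6.1).
- The computed directions lie within a prescribed distance of feasible vectors, but need not be exactly feasible.
- The constants and logarithmic factors are large, and we make no claim of practical efficiency. A sparse factorization remains preferable when the fill is small.

Two questions remain open. Randomness enters the computation of the inertia only through Theorem 4.1, and we do not know a deterministic substitute. Also, Theorem 6.3 locates one eigenvalue at a time, and we do not know whether the whole spectrum can be found within the same bound.
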